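# Binary source control by local search: sharp error bounds on uniform grids

Claude

*Autonomous unpublished manuscript*

**Abstract**
Descent methods for binary optimal control change the control on a small set in each step. We determine how accurate a control must be once no change of at most $r$ cells of a uniform grid of width $h$ improves it. The setting is quadratic tracking on a cube, with a linear solution operator that gains $s$ derivatives. Our main result concerns inverse powers of the Dirichlet Laplacian, in every dimension and for every integer $s\ge1$. If the relaxed optimum is bounded away from 0 and 1, then for some $r$ independent of $h$, every local minimizer exceeds the relaxed optimal value by at most a constant times the excess of the best binary control. A pointwise estimate of optimal order holds inside any open region where the relaxed optimum has this property. The proof combines a blow-up argument with the circle method and gives no explicit $r$. Without assumptions on the relaxed optimum, we find the exact worst-case order of the gap to the grid relaxation for every fixed $r$. It is the same for all $r\ge2$. For the Poisson equation in two and three dimensions, it is $h^2$ and $h^3$ for single flips, and $h^4\log^2(1/h)$ and $h^4$ once swaps are allowed.

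**Keywords** Binary optimal control · Local search · Singular controls · Integrality gap

**Mathematics Subject Classification** 49M05 · 49N60 · 90C10 · 90C59 · 11P55

## 1 Introduction

This paper studies local minimizers of

$$\min_U\ J(\chi_U)\quad\text{s.t.}\quad U\in\Sigma_h, \tag{1}$$

where $\Omega=(0,1)^d$ is divided into cubic cells of side $h$ and $\Sigma_h$ consists of all unions of cells. We call $U$ *$r$-optimal* if $J$ cannot be decreased by changing the control on at most $r$ cells. Our guiding example is the source inversion problem

$$J(w)=\tfrac12\|y_w-y_{\rm d}\|_{L^2(\Omega)}^2+\alpha\int_\Omega w\,\mathrm dx,\qquad -\Delta y_w=w,\quad y_w\in H^1_0(\Omega). \tag{2}$$

Its relaxation to controls with values in $[0,1]$ is convex. The relaxed optimum can be fractional on an open *singular region*, where binary controls must oscillate to approximate it.

Hahn, Leyffer and Sager [7] proposed to solve binary control problems without relaxation or enumeration, by repeatedly flipping the control on a sublevel set of a topological gradient. Their method reaches any stationarity tolerance if the mesh is refined as needed. Under compactness assumptions, its weak accumulation points are stationary for the relaxation [11]. Related methods appear in [17,19]. Refinement took most of the computing time in the source inversion experiment of [7], and the authors left open how to compare their approach with enumerative methods on a fixed mesh. This raises the question of how much accuracy is lost by making only small improving changes.

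The known rates mostly concern specially constructed controls. Sum-up rounding gives a first-order state error for ODEs [16] and converges for elliptic problems [12]. Sigma-delta modulation produces binary approximations of arbitrary order for signals that stay away from the two binary levels [4,6]; see [9] for two-dimensional schemes. In the calculus of variations, uniform local estimates are known for global minimizers of related nonlocal energies [1]. The closest results on arbitrary local minimizers come from direct binary search in digital halftoning, where optimality under single flips bounds the filtered error [10]. Our upper bound for $r=1$ is that argument. We know of no earlier bounds of higher order for all local minimizers.

**Contribution** We consider tracking problems whose solution operator gains $s$ derivatives in the sense of Assumption 1 below. Problem (2) has $s=2$.

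Our main result is Theorem 5. Let the solution operator be the power $-s/2$ of the Dirichlet Laplacian, and let the relaxed optimum $w^*$ take values in $[\theta,1-\theta]$ with $\theta>0$. Then there are $r$ and $C$, depending only on $d,s,\theta$, such that on every grid every $r$-optimal set satisfies

$$J(\chi_U)-J(w^*)\le C\min_{V\in\Sigma_h}\big(J(\chi_V)-J(w^*)\big).$$

Both sides are of order $h^{2s}$. If the bounds on $w^*$ hold only in an open subset, we obtain a pointwise estimate of optimal order inside it on fine grids, whatever the structure of $w^*$ elsewhere. Both statements follow from a regularity theorem for discrete local minimizers (Theorem 4), which does not require convexity.

Theorems 2 and 3 drop all assumptions on $w^*$. They determine, for all $d$, $s$ and fixed $r$, the worst-case order of the gap between an $r$-optimal set and the relaxation on the same grid. For (2), the orders are as follows.

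| | $r=1$ | any fixed $r\ge2$ |
|---|---|---|
| $d=2$ | $h^2$ | $h^4\log^2(1/h)$ |
| $d=3$ | $h^3$ | $h^4$ |

Without refinement, the steps of [7] can stall at the level of the first column. In contrast, every 2-optimal set for (2) is an exact global minimizer for a target that differs uniformly from $y_{\rm d}$ by $O(h^2\log(1/h))$ if $d=2$, and by $O(h^2)$ if $d=3$.

Our results have three limitations. We use uniform cubic grids and exact solutions of the state equation. The number $r$ in Theorems 4 and 5 comes from a compactness argument. The targets in the worst-case examples may depend on $h$.

**Outline** Section 2 fixes notation and collects known tools. Section 3 proves the error bounds and analyzes a local search algorithm. Section 4 applies the results to three control problems, and Sect. 5 lists open questions.

## 2 Preliminaries and notation

Let $1/h\ge2$ be an integer. We write $T_x$ for the cell with center $x$, $v_x$ for the mean of a function $v$ over $T_x$, $\mu$ for Lebesgue measure, and $\langle\cdot,\cdot\rangle$ for the $L^2$ product. The set of measurable $w\colon\Omega\to[0,1]$ is $\mathcal W$, and $\mathcal W_h$ is its subset of cellwise constant functions. The tensor of derivatives of order $k$ is $\nabla^k$, and $\mathcal P$ is the space of polynomials of degree less than $s$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the grid and the control set.

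A *move of size $k$ at $U$* is a function $z=\chi_{U\triangle D}-\chi_U$, where $D$ is a union of $k$ cells. For $\tau\ge0$, we call $U\in\Sigma_h$ *$(r,\tau)$-optimal* if

$$J(\chi_U+z)\ge J(\chi_U)-\tau h^d$$

for all moves of size at most $r$. We set $\operatorname{gap}(U):=J(\chi_U)-\inf_{\mathcal W_h}J$.

Fix a smooth $b\ge0$ with integral one and compact support in $(-\frac12,\frac12)^d$, and put $b^x:=b((\cdot-x)/h)$. Let $G_0$ be $\Omega$, or a fixed ball in $\Omega$ with $h$ small. If $\theta\le w\le1-\theta$ on $G_0$, then every $V\in\Sigma_h$ satisfies

$$\langle\chi_V-w,\varphi_V\rangle\gtrsim\theta,\quad \|\varphi_V\|_{W^{s,\infty}}\lesssim h^{-s},\quad\text{where }\varphi_V:=\sum_{T_x\subset G_0}(2\chi_V(x)-1)\,b^x. \tag{3}$$

For integers $k\ge1$, define

$$a_k(h):=\begin{cases}h^{2k},&2k<d,\\ h^d\log(1/h),&2k=d,\\ h^d,&2k>d.\end{cases} \tag{4}$$

Then $h^{2k}\lesssim a_k(h)\lesssim h$ and $a_{k+1}(h)\lesssim a_k(h)$.

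**Lemma 1** *For every cube $T$ of side $h\le\frac12$ and every $v\in H^k(\mathbb R^d)$, we have $\|v\|_{L^2(T)}^2\lesssim a_k(h)\|v\|_{H^k}^2$.*

*Proof* Split the Fourier transform at $|\xi|=1/h$. The high-frequency part has squared $L^2$ norm $\lesssim h^{2k}\|v\|_{H^k}^2$. By the Cauchy–Schwarz inequality, the squared supremum of the low-frequency part is at most a constant times

$$\|v\|_{H^k}^2\int_{|\xi|\le1/h}(1+|\xi|^2)^{-k}\,\mathrm d\xi\lesssim h^{-d}a_k(h)\|v\|_{H^k}^2.\qquad\square$$

By extension, Lemma 1 also holds on a fixed cube or ball.

The next lemma is a form of Ilmanen's insertion lemma [8], and the convex envelope proof follows [5]. Its dual counterpart compares Wasserstein and Zolotarev distances [3,15].

**Lemma 2** *Let $m\in\{1,2\}$, $A>0$, $P,Q\subset\mathbb R^d$ and $q\colon P\cup Q\to\mathbb R$. Suppose that*

$$q(x)\le A,\qquad q(y)\ge-A,\qquad q(x)-q(y)\le A|x-y|^m\qquad\text{for }x\in P,\ y\in Q.$$

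*Then there is $\varphi$ with $\|\varphi\|_{W^{m,\infty}(\mathbb R^d)}\lesssim A$, $\varphi\ge q$ on $P$ and $\varphi\le q$ on $Q$. Moreover, $|\varphi(\xi)-q(x)|\le2A|\xi-x|^m$ for all $x\in P\cap Q$ and $\xi\in\mathbb R^d$.*

*Proof* Put

$$\begin{aligned}f_-(\xi)&:=\max\Big\{-A,\ \sup_{x\in P}\big(q(x)-2A|\xi-x|^m\big)\Big\},\\ f_+(\xi)&:=\min\Big\{A,\ \inf_{y\in Q}\big(q(y)+2A|\xi-y|^m\big)\Big\}.\end{aligned}$$

The hypotheses give $-A\le f_-\le f_+\le A$. Every function between $f_-$ and $f_+$ has the stated pointwise properties. For $m=1$, take $\varphi=f_-$.

For $m=2$, let $F$ be the convex envelope of $F_+:=f_++2A|\cdot|^2$. Since $f_-+2A|\cdot|^2$ is convex, $\varphi:=F-2A|\cdot|^2$ lies between $f_-$ and $f_+$. The function $F_+-4A|\cdot|^2$ is concave. Hence, for fixed $u$, the convex function

$$\tfrac12\big(F(\cdot+u)+F(\cdot-u)\big)-4A|u|^2$$

lies below $F_+$, and so below $F$. Therefore $0\le\nabla^2F\le8AI$. The bound on $\nabla\varphi$ follows by interpolation. □

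We also need two facts from number theory. The first is Prouhet's theorem [20]: for $n\ge2$, the integers $0,\dots,n^s-1$ split into $n$ classes with equal sums of $k$th powers for all $0\le k<s$. The second is the multidimensional form of Vinogradov's mean value theorem.

**Lemma 3** *For $s\ge2$, let $M(x):=(x^\beta)_{1\le|\beta|<s}$ and $W(N):=\prod_{1\le|\beta|<s}N^{|\beta|}$. There is $u=u(d,s)\in\mathbb N$ such that the system*

$$M(x_1)+\dots+M(x_u)=M(x_{u+1})+\dots+M(x_{2u})$$

*has $O(N^{2ud}/W(N))$ solutions with $x_i\in\mathbb Z^d\cap[-N,N]^d$.*

*Proof* For $s=2$, take $u=1$. For $s\ge3$, see [13], where an asymptotic formula of this order is obtained for all sufficiently large $u$. □

## 3 Local search

Sections 3.1 to 3.3 determine the worst-case gap. Sections 3.4 and 3.5 treat singular regions, and Sect. 3.6 states the algorithm. We work in the following setting.

**Assumption 1** Let $s\ge1$ be an integer, $Y$ a Hilbert space, $S\colon L^2(\Omega)\to Y$ a bounded linear operator, and $\Gamma$ a possibly empty union of closed faces of $\Omega$. We assume that

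1. $S^*$ maps $Y$ boundedly into $\{v\in H^s(\Omega)\mid v=0\text{ on }\Gamma\}$;
2. $|\langle e,\varphi\rangle|\lesssim\|Se\|\,\|\varphi\|_{H^s(\Omega)}$ for all $e\in L^2(\Omega)$ and all $\varphi\in C^\infty(\mathbb R^d)$ that vanish near $\Gamma$;
3. $J\colon\mathcal W\to\mathbb R$ has gradients $p_w\in L^2(\Omega)$, and there is $L>0$ such that
$$J(w+z)\le J(w)+\langle p_w,z\rangle+\tfrac L2\|Sz\|^2\qquad\text{for }w,\ w+z\in\mathcal W.$$

A *tracking objective* has the form

$$J(w)=\tfrac12\|Sw-y_{\rm d}\|^2+\alpha\int_\Omega w\,\mathrm dx. \tag{5}$$

It satisfies Assumption 1.3 with equality and $L=1$.

The operator $S=(-\Delta_D)^{-s/2}$, where $\Delta_D$ is the Dirichlet Laplacian, satisfies Assumptions 1.1 and 1.2 with $Y=L^2(\Omega)$ and $\Gamma=\partial\Omega$. This follows by expansion in sine series.

We write $p_U$ for $p_{\chi_U}$. The topological gradient of [7] is $(1-2\chi_U)p_U$. Every $(r,\tau)$-optimal set satisfies

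$$\langle p_U,z\rangle+\tfrac L2\|Sz\|^2\ge-\tau h^d\qquad\text{for all moves }z\text{ of size at most }r. \tag{6}$$

### 3.1 Cost of flips and swaps

Set $m:=\min\{s,2\}$. Let $A_h:=h$ if $s=1$, and $A_h:=a_{s-1}(h)$ if $s\ge2$.

**Lemma 4** *Under Assumption 1.1, all cells $T_x,T_y$ satisfy*

$$\begin{aligned}\|S\chi_{T_x}\|^2&\lesssim h^d\min\{a_s(h),\,A_h\operatorname{dist}(x,\Gamma)^m\},\\ \|S(\chi_{T_x}-\chi_{T_y})\|^2&\lesssim h^dA_h|x-y|^m.\end{aligned}$$

*Proof* By duality, it suffices to bound $h^d|v_x|$ and $h^d|v_x-v_y|$ for $\|v\|_{H^s(\Omega)}\le1$ with $v=0$ on $\Gamma$. Lemma 1 gives $|v_x|^2\lesssim h^{-d}a_s(h)$.

For adjacent cells, Poincaré's inequality gives

$$|v_x-v_{x'}|\lesssim h^{1-d/2}\|\nabla v\|_{L^2(T_x\cup T_{x'})}.$$

Join $T_x$ to $T_y$ by a chain of $O(|x-y|/h)$ distinct cells. If $s\ge2$, apply Lemma 1 to $\nabla v$ on each cell and add the estimates. If $s=1$, apply the Cauchy–Schwarz inequality to the sum. In both cases,

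$$|v_x-v_y|^2\lesssim h^{-d}A_h|x-y|^m.$$

A cell with a face in $\Gamma$ satisfies $|v_x|\lesssim h^{1-d/2}\|\nabla v\|_{L^2(T_x)}$. A chain to the nearest such cell gives the remaining bound. □

### 3.2 Optimality criterion

Optimality under swaps forces $U$ to be a sublevel set of the gradient after a small, regular correction.

**Theorem 1** *Let Assumption 1 hold and let $U$ be $(2,\tau)$-optimal. There is a function $\varphi$ on $\mathbb R^d$ with $\|\varphi\|_{W^{m,\infty}}\lesssim A_h$ and $|\varphi|\lesssim A_h\operatorname{dist}(\cdot,\Gamma)^m$ such that*

$$\langle p_U-\varphi,\,w-\chi_U\rangle\ge-\tau\qquad\forall w\in\mathcal W_h. \tag{7}$$

*If $\tau=0$ and $J$ is convex, then $\chi_U$ minimizes $J-\langle\varphi,\cdot\rangle$ over $\mathcal W_h$.*

*Proof* Write $p=p_U$. Let $P$ consist of $\Gamma$ and the cell centers in $U$. Let $Q$ consist of $\Gamma$ and the other centers. Define $q(x):=p_x-\tau$ at centers in $U$, $q(y):=p_y+\tau$ at the other centers, and $q:=0$ on $\Gamma$.

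Apply (6) to the removal of $T_x$, the addition of $T_y$, and the swap of both. By Lemma 4, the hypotheses of Lemma 2 hold with $A\lesssim A_h$. Let $\psi$ be the resulting function. Cells are symmetric about their centers, so $|\psi(x)-\psi_x|\lesssim A_hh^m$. Hence

$$\varphi:=\psi+\sum_x(\psi(x)-\psi_x)\,b^x$$

satisfies the required bounds and has cell means $\varphi_x=\psi(x)$. Thus $p_x-\varphi_x\le\tau$ in $U$ and $p_y-\varphi_y\ge-\tau$ outside $U$. Summation over the cells proves (7). The last assertion follows from convexity. □

The rates in the next two theorems are

$$\rho_r(h):=\begin{cases}a_s(h),&r=1,\\ h^2,&r\ge2,\ s=1,\\ a_{s-1}(h)^{s/(s-1)},&r\ge2,\ s\ge2.\end{cases} \tag{8}$$

**Theorem 2** *Let Assumption 1 hold for a tracking objective. Every $(r,\tau)$-optimal set satisfies $\operatorname{gap}(U)\lesssim\rho_r(h)+\tau$. The constant does not depend on $y_{\rm d}$ or $\alpha$.*

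*Proof* Let $w$ minimize $J$ over $\mathcal W_h$ and put $e:=\chi_U-w$. Optimality of $w$ and convexity give

$$\tfrac12\|Se\|^2\le\operatorname{gap}(U)\le\langle p_U,e\rangle.$$

For $r=1$, (6) and Lemma 4 bound the right-hand side by $Ca_s(h)+\tau$.

Let $r\ge2$. By Theorem 1, $\operatorname{gap}(U)\le\langle\varphi,e\rangle+\tau$. For $0<\ell\lesssim1$, multiply $\varphi$ by a standard cutoff that vanishes within distance $2\ell$ of $\Gamma$ and equals one beyond distance $4\ell$. Since $\varphi$ vanishes to order $m$ on $\Gamma$, the product still has $W^{m,\infty}$ norm $O(A_h)$. Convolve it with an even mollifier of radius $\ell$. The result $\varphi_\ell$ vanishes near $\Gamma$ and satisfies

$$\|\varphi-\varphi_\ell\|_\infty\lesssim A_h\ell^m,\qquad\|\varphi_\ell\|_{H^s(\Omega)}\lesssim A_h\ell^{m-s}.$$

Assumption 1.2 now yields

$$\operatorname{gap}(U)\lesssim A_h\ell^{m-s}\operatorname{gap}(U)^{1/2}+A_h\ell^m+\tau.$$

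With $\ell^{2s-m}=A_h$, we obtain $\operatorname{gap}(U)\lesssim\ell^{2s}+\tau=\rho_r(h)+\tau$. □

### 3.3 Lower bounds

No fixed number of flips improves the order in Theorem 2. The obstruction is a periodic array of slabs in which every small move that follows the gradient has a nonzero first moment.

**Theorem 3** *Let Assumptions 1.1 and 1.2 hold and fix $r\ge1$. For all small $h$, there are a tracking objective with $\alpha=0$ and $\|y_{\rm d}\|\le\|S\|+1$, and an $r$-optimal set $U$, such that $\operatorname{gap}(U)\gtrsim\rho_r(h)$. If $\rho_r(h)/h^{2s}\to\infty$, they can be chosen so that*

$$J(\chi_U)-\min_{V\in\Sigma_h}J(\chi_V)\gtrsim\rho_r(h).$$

*The constants may depend on $r$.*

*Proof* For $y_{\rm d}=S(\frac12\chi_\Omega)$, (3) and Assumption 1.2 give $\operatorname{gap}(V)\gtrsim h^{2s}$ for every $V\in\Sigma_h$. This settles the cases with $\rho_r(h)=h^{2s}$. Put $j:=0$ if $r=1$ and $j:=1$ otherwise. The remaining cases are those with $d\le2(s-j)$.

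*Step 1: the instance.* Choose rationals $0<t_0<\dots<t_s<1$ and $\gamma>0$ such that

$$\operatorname{dist}\Big(\sum_in_it_i,\mathbb Z\Big)\ge\gamma\qquad\text{for all }n\in\mathbb Z^{s+1}\text{ with }0<\sum_i|n_i|\le r. \tag{9}$$

They are obtained by approximating numbers that, together with 1, are rationally independent. Choose a rational $0<\delta\le\gamma/(8r)$ such that the intervals $[t_i-4\delta,t_i+4\delta]$ are disjoint subsets of $(0,1)$. Put $I_i:=[t_i,t_i+\delta]$. Fix a smooth 1-periodic function $\psi$ with values in $[0,r]$ such that, on $[0,1]$,

- $\psi=0$ on $I_i$ for odd $i$;
- $\psi=1$ on $I_i$ and $\psi\ge1$ on $[t_i-4\delta,t_i+4\delta]$ for even $i$;
- $\psi=r$ outside the intervals $(t_i-2\delta,t_i+2\delta)$.

The divided difference at $t_0,\dots,t_s$ provides rationals $\omega_i\in(0,1]$ with $\sum_i(-1)^i\omega_it_i^k=0$ for $0\le k<s$. Let $n_*\ge2$ be a common denominator of the $\omega_i$.

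We consider lengths $\ell\le h^{1/(4s)}$ with $\ell/h$ large, such that $\ell$, $\delta\ell$ and all $t_i\ell$ are multiples of $n_*^sh$. Fix open cubes $\Omega_1\Subset\Omega_2\Subset\Omega_3\Subset\Omega$. Let $E$ be the union of the cubes of the $\ell$-grid contained in $\Omega_1$, and set

$$U:=\{x\in E\mid x_1/\ell\in I_i+\mathbb Z\text{ for some even }i\}.$$

Take $\zeta_1\in C_c^\infty(\Omega_2)$ and $\zeta_2\in C_c^\infty(\Omega)$ with values in $[0,1]$, equal to one on $\Omega_1$ and $\Omega_3$, respectively. With a constant $C_1$ to be chosen, put

$$P:=C_1\ell^{2s},\qquad p:=P\big(\zeta_1\,\psi(x_1/\ell)+r(\zeta_2-\zeta_1)\big)\ge0.$$

By Assumption 1.2 and the Riesz theorem, $p=S^*y$ for some $y$ with $\|y\|\lesssim P\ell^{-s}$. We take $y_{\rm d}:=S\chi_U-y$. Then $p_U=p$, and $\|y_{\rm d}\|\le\|S\|+1$ for small $h$.

*Step 2: a better set.* In each $\ell$-cube of $E$, divide the slab belonging to $I_i$ into blocks of $n_*^s$ layers of cells. In each block, flip the layers in $\omega_in_*$ of the Prouhet classes. Call the resulting set $V$ and put $z:=\chi_V-\chi_U$.

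On each $\ell$-cube, $z$ depends only on $x_1$. On each block it has the same moments of degree less than $s$ as the constant $-(-1)^i\omega_i$, so these moments vanish over a period. Integrating by parts $s$ times gives $|\langle z,v\rangle|\le\ell^s\|\partial_1^sv\|_{L^2(\Omega)}$. Thus $\|Sz\|\lesssim\ell^s$. Also,

$$\langle p,z\rangle=-P\mu(U\setminus V)\le-P\omega_0\delta\mu(E).$$

We can therefore fix $C_1$ so that $J(\chi_U)-J(\chi_V)\ge\ell^{2s}$.

*Step 3: small moves.* Now let $z$ be any move of size at most $r$ with $\langle p,z\rangle<0$. We claim that

$$\|Sz\|^2\ge c\,h^d\ell^{2j}a_{s-j}(h) \tag{10}$$

with $c>0$ independent of $h$ and $\ell$.

A removed cell contributes $-Ph^d$ to $\langle p,z\rangle$, and an added cell contributes a nonnegative amount. Hence no added cell has $p\equiv rP$. Call a cell of $z$ *inner* if it lies in $\Omega_3$. It follows that every inner cell meets $\Omega_2$, and that on it $x_1/\ell$ stays within $3\delta$ of $t_i+\mathbb Z$ for a unique $i$. We call $i$ its type.

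For a group of inner cells, let $n_i$ be the number of added cells of type $i$ minus the number of removed ones. The vector $n$ of all inner cells is nonzero. Otherwise there would be no cells of odd type, and every removal would be matched by an addition on which $p\ge P$. This would give $\langle p,z\rangle\ge0$.

Take any group with $n\ne0$ and any $c_0\in\ell\mathbb Z$. Let $\zeta\in C_c^\infty(\Omega)$ equal one on the cells of this group and zero on the other cells of $z$. Then $\varphi:=(x_1-c_0)^j\zeta$ satisfies

$$|\langle z,\varphi\rangle|\gtrsim h^d\ell^j.$$

For $j=0$, this holds because there is only one cell. For $j=1$, (9) gives the lower bound $h^d\ell(\gamma-3r\delta)$.

If $d<2(s-j)$, we use the group of all inner cells, $c_0=0$, and a fixed $\zeta\in C_c^\infty(\Omega_3)$ that equals one near $\overline{\Omega}_2$. Then $\|\varphi\|_{H^s}\lesssim1$, and Assumption 1.2 gives (10).

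If $d=2(s-j)$, divide $[\ell,\ell^{1/2}]$ into $r^2$ intervals of equal logarithmic length. One of them, $(R_1,R_2)$, contains no distance between centers of inner cells. Since $R_2/R_1$ is large, having distance at most $R_1$ is an equivalence relation on these centers. Some class has $n\ne0$. Let $x^\circ$ be a center in that class and choose $c_0$ within $\ell$ of $x_1^\circ$. Put

$$\Lambda:=\log\frac{R_2}{4R_1}\gtrsim\log\frac1h,\qquad\zeta(x):=\zeta_0\Big(\frac1\Lambda\log\frac{|x-x^\circ|}{2R_1}\Big),$$

where $\zeta_0$ is smooth, equals one on $(-\infty,0]$ and vanishes on $[1,\infty)$. Since $s>j$, the derivative $\nabla^s\varphi$ is supported in $2R_1\le|x-x^\circ|\le R_2/2$. There it is $O(\Lambda^{-1}|x-x^\circ|^{j-s})$. Integration and Poincaré's inequality give $\|\varphi\|_{H^s}^2\lesssim1/\Lambda$, and (10) follows again.

*Step 4: choice of $\ell$.* Every move of size at most $r$ has $\langle p,z\rangle\ge-rPh^d$. By (10), $U$ is $r$-optimal if

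$$2rC_1\ell^{2(s-j)}\le c\,a_{s-j}(h).$$

Take the largest $\ell$ that satisfies this inequality and the divisibility conditions. Because $h^{2(s-j)}\ll a_{s-j}(h)\lesssim h$, it lies in the permitted range for small $h$, and $\ell^{2s}\gtrsim\rho_r(h)$. Step 2 completes the proof. □

For $r=1$ and $d<2s$, this example also stalls the method of [7] on a fixed grid. The topological gradient is negative only on $U$, so all its steps are subsets $D\subset U$. The fixed cutoff in Step 3 gives $\|S\chi_D\|^2\ge c\mu(D)^2\ge ch^d\mu(D)$ for every such $D\in\Sigma_h$. None of these steps decreases $J$, although $U$ is suboptimal by order $h^d$.

### 3.4 Moves with vanishing moments

A move has little effect at long range if it annihilates $\mathcal P$. The next lemma converts a continuous direction with this property into a discrete one. The moments cancel exactly, and the number of points stays bounded as the grid is refined.

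**Lemma 5** *Let $N_k\to\infty$. For each $k$, let $X_k^+,X_k^-$ be independent random points of $\mathbb Z^d$ with $|X_k^\pm|\lesssim N_k$ and all point probabilities $\lesssim N_k^{-d}$. Suppose that $X_k^\pm/N_k\to X^\pm$ in distribution, and that*

$$\mathbb E\,\sigma(X^+)=\mathbb E\,\sigma(X^-)\quad\forall\sigma\in\mathcal P,\qquad\mathbb E\,q(X^+)<\mathbb E\,q(X^-)$$

*for a continuous function $q$. For each $k$, fix an equivalence relation on $\mathbb Z^d$ whose classes have at most $2^d$ elements.*

*Then there is $t\in\mathbb N$ such that, for infinitely many $k$, there are $2t$ pairwise inequivalent points $x_i^\pm$ in the respective supports of $X_k^\pm$ with*

$$\sum_{i=1}^t\big(\sigma(x_i^+)-\sigma(x_i^-)\big)=0\quad\forall\sigma\in\mathcal P,\qquad\sum_{i=1}^t\big(q(x_i^+/N_k)-q(x_i^-/N_k)\big)\le-1.$$

*Proof* Draw $t$ independent copies $(x_i^+,x_i^-)$ of $(X_k^+,X_k^-)$. Let $E_t$ be the event that the moment equations hold. Constants in this proof depend on neither $k$ nor $t$. If $s=1$, then $E_t$ is certain and only Step 4 is needed, with $u=0$ and $W_k=1$.

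For $s\ge2$, we use the notation of Lemma 3 and put

$$Z_k:=M(X_k^+)-M(X_k^-)\in\mathbb Z^\nu,\qquad W_k:=W(N_k),\qquad\phi_k(\xi):=\mathbb E\,e^{2\pi\mathrm i\,\xi\cdot Z_k},$$

where $\nu$ is the number of components of $M$ and $\xi\in\mathbb T^\nu=(\mathbb R/\mathbb Z)^\nu$. Then $\mathbb P(E_t)=\int_{\mathbb T^\nu}\phi_k^t$.

*Step 1: a mean value bound.* We have $|\phi_k(\xi)|\le|\mathbb E\,e^{2\pi\mathrm i\,\xi\cdot M(X_k^+)}|$. The integral of the $2u$th power of the right-hand side is the probability that $2u$ independent copies of $X_k^+$ solve the system in Lemma 3. Therefore

$$\int_{\mathbb T^\nu}|\phi_k|^{2u}\lesssim1/W_k. \tag{11}$$

By Fourier inversion, a sum of $2u$ independent copies of $Z_k$ has point probabilities $O(1/W_k)$.

*Step 2: large values of $\phi_k$.* Measure distances on the torus by

$$\|\xi\|_k:=\max_\beta N_k^{|\beta|}\operatorname{dist}(\xi_\beta,\mathbb Z).$$

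The functions $\phi_k$ are uniformly Lipschitz in these metrics, and a ball of fixed radius has measure $\gtrsim1/W_k$. By (11), the set $\{|\phi_k|\ge\frac12\}$ contains at most $Q$ points with mutual distances at least one, for an integer $Q\ge1$ independent of $k$.

Apply $1-\cos(ja)\le j^2(1-\cos a)$ to the difference of two copies of $Z_k$. This gives

$$1-|\phi_k(j\xi)|^2\le j^2\big(1-|\phi_k(\xi)|^2\big).$$

Put $\kappa:=(1-\frac1{2Q^2})^{1/2}$. If $|\phi_k(\xi)|\ge\kappa$, then $0,\xi,\dots,Q\xi$ all lie in $\{|\phi_k|\ge\frac12\}$. Hence $\|j\xi\|_k\le1$ for some $1\le j\le Q$.

With $n:=Q!$, we conclude that $|\phi_k|<\kappa$ outside the boxes

$$\{\xi\mid\|\xi-a/n\|_k\le1\},\qquad a\in(\mathbb Z/n\mathbb Z)^\nu.$$

These boxes are disjoint for large $k$. By (11), their complement contributes $O(\kappa^{t-2u}/W_k)$ to $\mathbb P(E_t)$.

*Step 3: contribution of the boxes.* Pass to a subsequence along which the pair $\big((Z_{k,\beta}/N_k^{|\beta|})_\beta,\ Z_k\bmod n\big)$ converges in distribution to a pair $(Z,R)$. The vector $Z$ is bounded and has mean zero. Put

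$$\Phi_a(\zeta):=\mathbb E\,e^{2\pi\mathrm i(a\cdot R/n+\zeta\cdot Z)}.$$

After multiplication by $W_k$, the integral of $\phi_k^t$ over the box at $a/n$ converges to $\int_{[-1,1]^\nu}\Phi_a^t$.

Fatou's lemma and (11) give $\Phi_0\in L^{2u}(\mathbb R^\nu)$. Hence $|\Phi_0(\zeta)|<1$ for $\zeta\ne0$, because otherwise the uniformly continuous function $|\Phi_0|$ would equal one on $\mathbb Z\zeta$. In particular, the covariance matrix of $Z$ is nonsingular. The substitution $\zeta\mapsto\zeta/\sqrt t$ and a second-order expansion at zero yield

$$\int_{[-1,1]^\nu}\Phi_0^t=(c_0+o(1))\,t^{-\nu/2},\qquad c_0>0.$$

Suppose that $|\Phi_a(\zeta)|=1$ for some $\zeta$. Then the exponential defining $\Phi_a(\zeta)$ is almost surely constant. Taking its $n$th power gives $|\Phi_0(n\zeta)|=1$, so $\zeta=0$. Thus $e^{2\pi\mathrm i\,a\cdot R/n}$ is a constant $n$th root of unity, and $\Phi_a^t=\Phi_0^t$ whenever $n$ divides $t$.

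For every other $a$, the maximum of $|\Phi_a|$ on $[-1,1]^\nu$ is less than one, and the integral is exponentially small in $t$. Consequently, for all large multiples $t$ of $n$,

$$\liminf_kW_k\,\mathbb P(E_t)\gtrsim t^{-\nu/2}. \tag{12}$$

*Step 4: the remaining conditions.* For large $k$, the variables $q(x_i^+/N_k)-q(x_i^-/N_k)$ are uniformly bounded and have means bounded above by a negative constant. If their sum exceeds $-1$, then the sum of the last $t-2u$ terms exceeds a fixed constant. By Hoeffding's inequality, this has probability $O(e^{-ct})$. Conditionally on the last $t-2u$ pairs, $E_t$ has probability $O(1/W_k)$ by Step 1.

Similarly, two specified points are equivalent with probability $O(N_k^{-d})$. If $t\ge2u+2$, at least $2u$ pairs are independent of this event. Thus $E_t$ occurs while one of the other conclusions fails with probability at most

$$C\big(e^{-ct}+t^2N_k^{-d}\big)/W_k.$$

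By (12), this is less than $\mathbb P(E_t)$ if we first fix a suitable large $t$ and then let $k$ grow. □

### 3.5 Singular regions

We now prove the regularity theorem. Its statement involves only a set and a function, and the grid may extend over all of $\mathbb R^d$. The equivalence relation in hypothesis (b) will be used for reflections at the boundary. In the interior, it is equality.

**Theorem 4** *For all $d,s\ge1$ and $\theta\in(0,\frac12]$, there are $r_0\in\mathbb N$ and $\varepsilon_0,C_0>0$ with the following property. Let $K\ge1$, let $U$ be a union of grid cells, let $B=B_R(x_0)$, and let $p\in C^s(B)$. Fix an equivalence relation on the cells in $B$ whose classes have at most $2^d$ elements. Suppose that*

*(a) $(-\Delta)^sp=\chi_U-v$ in $B$ in the sense of distributions, where $\theta\le v\le1-\theta$;*

*(b) every move $z$ at $U$ on at most $r_0$ pairwise inequivalent cells in $B$ satisfies*
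$$\langle p,z\rangle+K\|z\|_{H^{-s}(\mathbb R^d)}^2+h^{d+2s}\ge0;$$

*(c) $|\nabla^sp|\le\varepsilon_0R^s$ in $B$.*

*Then $|\nabla^sp(x_0)|\le C_0(Kh)^s$.*

*Proof* Suppose not. Then for each $k\in\mathbb N$ there is a counterexample with $r_0=k$, $\varepsilon_0=(3k)^{-s}$ and $C_0=k^s$. We omit the index $k$ on its data.

*Step 1: blow-up.* We select a point by the doubling argument of [14] and rescale as in [2,18]. Let $\lambda(x):=|\nabla^sp(x)|^{1/s}\le R/(3k)$. Start at $x_0$. As long as the ball of radius $k\lambda(x)$ about the current point $x$ contains a point where $\lambda>2\lambda(x)$, move to such a point.

The values of $\lambda$ at least double, so the process stops and their sum is at most $2R/(3k)$. All balls used therefore lie in $B$. We obtain a point $\bar x$ with

$$\ell:=\lambda(\bar x)>kKh,\qquad\lambda\le2\ell\quad\text{on }B_{k\ell}(\bar x)\subset B.$$

Let $\sigma_k$ be the Taylor polynomial of $p$ of degree $s-1$ at $\bar x$, and put

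$$q_k(\xi):=\ell^{-2s}(p-\sigma_k)(\bar x+\ell\xi).$$

Let $\chi_k,v_k$ be $\chi_U,v$ in the variable $\xi$. The rescaled grid has width $\eta_k=h/\ell$, and $K\eta_k\to0$. On $B_k(0)$,

$$(-\Delta)^sq_k=\chi_k-v_k,\qquad|\nabla^sq_k|\le2^s,\qquad|\nabla^sq_k(0)|=1.$$

The $q_k$ are locally bounded, uniformly in $k$. Interior elliptic estimates bound them in $W^{2s,a}_{\rm loc}$ for every $a<\infty$. Since $s\le2s-1$, a subsequence converges in $C^s_{\rm loc}$ to a function $q\in H^{2s}_{\rm loc}(\mathbb R^d)$. We may also assume that $\chi_k\to\varrho$ and $v_k\to\bar v$ locally weakly-$*$. Then $0\le\varrho\le1$, $\theta\le\bar v\le1-\theta$, and

$$(-\Delta)^sq=\varrho-\bar v,\qquad|\nabla^sq|\le2^s,\qquad|\nabla^sq(0)|=1. \tag{13}$$

*Step 2: optimality of the limit.* Let $\mathcal C$ be the convex cone of functions $f=f_+(1-\varrho)-f_-\varrho$, where $f_\pm\ge0$ are bounded, measurable and compactly supported. We claim that

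$$\langle q,f\rangle\ge0\qquad\text{for all }f\in\mathcal C\text{ that annihilate }\mathcal P. \tag{14}$$

Suppose that $f$ violates (14). Then $f_+(1-\varrho)$ and $f_-\varrho$ have the same positive integral. Index the rescaled cells by $\mathbb Z^d$, with cell $0$ at the origin. Let $X_k^+$ and $X_k^-$ select a cell $T$ with probabilities proportional to $\int_Tf_+(1-\chi_k)$ and $\int_Tf_-\chi_k$, respectively. By weak-$*$ convergence, Lemma 5 applies with $N_k=1/\eta_k$.

For infinitely many $k$, it yields a rescaled move $z_k$ on $2t$ pairwise inequivalent cells in a fixed ball, with $t$ independent of $k$. The integral of a polynomial in $\mathcal P$ over a cell is a polynomial in $\mathcal P$ of the cell index. Hence $z_k$ annihilates $\mathcal P$. Uniform convergence of $q_k$ gives

$$\eta_k^{-d}\langle q_k,z_k\rangle\le-1+o(1).$$

Let $z$ be the same move in the original variables. Then $\langle p,z\rangle=\ell^{2s+d}\langle q_k,z_k\rangle$. Given $\varphi\in H^s(\mathbb R^d)$, Poincaré's inequality provides a polynomial in $\mathcal P$ whose difference from $\varphi(\bar x+\ell\,\cdot)$ has $H^s$ norm $O(\ell^{s-d/2}\|\varphi\|_{H^s})$ on the fixed ball. Applying Lemma 1 to this difference on each of the $2t$ cells gives

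$$\|z\|_{H^{-s}}^2\lesssim\ell^{2s+d}\eta_k^da_s(\eta_k)\lesssim\ell^{2s+d}\eta_k^{d+1}.$$

For $k\ge2t$, divide (b) by $\ell^{2s+d}\eta_k^d$. We obtain

$$0\le-1+o(1)+CK\eta_k+\eta_k^{2s},$$

which is false for large $k$. This proves (14).

*Step 3: a polynomial multiplier.* The image of $\mathcal C$ under $f\mapsto(\langle q,f\rangle,\langle\cdot,f\rangle)$ is a convex cone in the finite-dimensional space $\mathbb R\times\mathcal P^*$. By (14), it does not contain $(-1,0)$. Separation gives $\lambda_0\in\{0,1\}$ and $\sigma\in\mathcal P$, not both zero, such that $\psi:=\lambda_0q-\sigma$ satisfies $\langle\psi,f\rangle\ge0$ on $\mathcal C$.

Thus $\varrho=0$ almost everywhere on $\{\psi>0\}$, and $\varrho=1$ almost everywhere on $\{\psi<0\}$. By (13),

$$\psi\,(-\Delta)^sq\le-\theta|\psi|\qquad\text{a.e. in }\mathbb R^d. \tag{15}$$

*Step 4: a Liouville argument.* For $a\ge1$, let $\zeta\ge0$ be a standard cutoff that equals one on $B_a(0)$ and is supported in $B_{2a}(0)$. Multiply (15) by $\zeta^{2s}$ and integrate by parts:

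$$\theta\int_{B_a}|\psi|\le-\int\nabla^sq\cdot\nabla^s(\zeta^{2s}\psi). \tag{16}$$

If $\lambda_0=0$, then $\psi$ is a nonzero polynomial. By scaling and equivalence of norms on $\mathcal P$, the right-hand side is $O(a^{-s}\int_{B_a}|\psi|)$. This is impossible for large $a$.

Hence $\lambda_0=1$ and $\nabla^sq=\nabla^s\psi$. Put

$$E_i:=a^{2i-2s}\int_{B_{2a}}\zeta^{2i}|\nabla^i\psi|^2,\qquad 0\le i\le s.$$

By the product rule, the right-hand side of (16) is at most $-E_s+C\sum_{i<s}(E_sE_i)^{1/2}$. Integration by parts gives $E_i\lesssim(E_{i-1}E_{i+1})^{1/2}+E_{i-1}$ for $0<i<s$. By induction and Young's inequality, $\sum_{i<s}E_i\le\epsilon E_s+C_\epsilon E_0$ for every $\epsilon>0$. The right-hand side of (16) is therefore at most $CE_0$.

Since $\nabla^s\psi$ is bounded, $|\psi|\lesssim a^s$ on $B_{2a}$. We conclude that

$$\int_{B_a}|\psi|\lesssim a^{-2s}\int_{B_{2a}}\psi^2\lesssim a^{-s}\int_{B_{2a}}|\psi|.$$

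For large $a$, the total factor in front of the last integral is less than $2^{-s-d-1}$. Iteration and the bound $\int_{B_a}|\psi|\lesssim a^{s+d}$ give $\psi=0$. Then $q\in\mathcal P$, which contradicts $|\nabla^sq(0)|=1$. □

To apply Theorem 4 to tracking objectives, we assume that

$$(-\Delta)^sS^*Se=e\quad\text{in }\Omega\qquad\forall e\in L^2(\Omega). \tag{17}$$

This holds for $S=(-\Delta_D)^{-s/2}$. In the examples of Sect. 4, the quantity $\nabla^sp_U$ controls the state error.

**Theorem 5** *Let Assumption 1 and (17) hold for a tracking objective. Let $w^*$ minimize $J$ over $\mathcal W$, and suppose that $\theta\le w^*\le1-\theta$ on an open set $G\subset\Omega$. Let $r_0=r_0(d,s,\theta)$ be as in Theorem 4.*

1. *For every ball $G_0\Subset G$ and all sufficiently small $h$, every $(r_0,h^{2s})$-optimal set $U$ and every $V\in\Sigma_h$ satisfy*
$$\|\nabla^sp_U\|_{L^\infty(G_0)}\lesssim h^s\lesssim\|\nabla^sp_V\|_{L^1(G_0)}.$$
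2. *Let $S=(-\Delta_D)^{-s/2}$ and $G=\Omega$. For all $h$, every $(r_0,h^{2s})$-optimal set $U$ satisfies*
$$J(\chi_U)-J(w^*)\lesssim h^{2s}\lesssim\min_{V\in\Sigma_h}\big(J(\chi_V)-J(w^*)\big),$$
*with constants depending only on $d$, $s$ and $\theta$.*

*Proof* Put $e:=\chi_U-w^*$. Optimality of $w^*$ gives $p_{w^*}=0$ on $G$. Hence $p_U=S^*Se$ and $(-\Delta)^sp_U=\chi_U-w^*$ on $G$. The same holds for $V$. The lower bounds follow from (3), using integration by parts in part 1 and Assumption 1.2 in part 2.

Let $\bar w\in\mathcal W_h$ consist of the cell means of $w^*$. By Theorem 2,

$$\tfrac12\|Se\|^2\le J(\chi_U)-J(w^*)\le\operatorname{gap}(U)+J(\bar w)-J(w^*)\to0 \tag{18}$$

as $h\to0$, uniformly in $U$. Thus $p_U\to0$ in $L^2(G)$. Since $(-\Delta)^sp_U$ is bounded, interior estimates and interpolation give $\nabla^sp_U\to0$ locally uniformly in $G$.

Hypotheses (a) and (c) of Theorem 4 therefore hold for small $h$ on balls of a fixed radius about the points of $G_0$. Assumption 1.1 implies $\|Sz\|\lesssim\|z\|_{H^{-s}(\mathbb R^d)}$, so (6) gives (b). This proves part 1.

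For part 2, extend $p_U$, $\chi_U-\frac12$ and $w^*-\frac12$ to $\mathbb R^d$ by odd reflection in all hyperplanes $x_i\in\mathbb Z$. The extension of $\chi_U$ is binary, and that of $w^*$ takes values in $[\theta,1-\theta]$. The sine expansion shows that (a) holds on $\mathbb R^d$.

Call two cells equivalent if the reflections map one to the other. A ball of radius $\frac14$ contains at most $2^d$ cells of each class. Let $z$ be a move on pairwise inequivalent cells in such a ball. Flipping their representatives in $\Omega$ gives a move $z'$ at $U$ of the same size. For every $v\in L^2(\Omega)$ with odd extension $\tilde v$,

$$\langle\tilde v,z\rangle_{L^2(\mathbb R^d)}=\langle v,z'\rangle_{L^2(\Omega)}.$$

The odd extension of $S^*y$ has local $H^s$ norms $O(\|y\|)$. Hence $\|Sz'\|\lesssim\|z\|_{H^{-s}}$, and (6) for $z'$ gives (b) for $z$.

Here $J(\bar w)-J(w^*)=\frac12\|S(\bar w-w^*)\|^2\lesssim h^2$ by the cellwise Poincaré inequality. The convergence in (18) is therefore uniform in the data, and (c) holds on all these balls for $h\le h_0(d,s,\theta)$. Theorem 4 gives $|\nabla^sp_U|\lesssim h^s$ on $\mathbb R^d$. Consequently,

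$$J(\chi_U)-J(w^*)=\tfrac12\langle p_U,e\rangle=\tfrac12\int_\Omega|\nabla^sp_U|^2\lesssim h^{2s}.$$

For $h>h_0$, it suffices to note that the left-hand side is at most $\frac12\|S\|^2$. □

### 3.6 Algorithm

The tolerance in the preceding theorems allows local search to reach these bounds in polynomially many steps. For a tracking objective, the effect of a move can be computed from the current gradient and the fixed matrix with entries $\langle S\chi_{T_x},S\chi_{T_y}\rangle_Y$.

**Algorithm 1** (Steepest descent with moves of size at most $r$)

*Input:* $U_0\in\Sigma_h$ and $r\ge1$. For $i=0,1,\dots$:

1. Find a move $z_i$ at $U_i$ of size at most $r$ that minimizes $\langle p_{U_i},z\rangle+\frac12\|Sz\|^2$.
2. If the minimum is at least $-h^{d+2s}$, return $U_i$.
3. Set $\chi_{U_{i+1}}:=\chi_{U_i}+z_i$.

Step 1 is a trust-region subproblem of radius $rh^d$ in the metric $\mu(U\triangle V)$. It has $O(h^{-dr})$ candidates.

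**Theorem 6** *Let Assumption 1 hold for a tracking objective. Algorithm 1 returns an $(r,h^{2s})$-optimal set after*

$$O\Big(h^{-d}\Big[\log\Big(2+\frac{\operatorname{gap}(U_0)}{\rho_r(h)}\Big)+\frac{\rho_r(h)}{h^{2s}}\Big]\Big)$$

*iterations.*

*Proof* Let $\tau_ih^d$ be the decrease achieved by $z_i$. Then $U_i$ is $(r,\tau_i)$-optimal, so Theorem 2 gives $\operatorname{gap}(U_i)\le C(\rho_r(h)+\tau_i)$. While the gap exceeds $2C\rho_r(h)$, every accepted move multiplies it by at most $1-h^d/(2C)$. Afterwards, every accepted move reduces it by more than $h^{d+2s}$. □

## 4 Examples

### 4.1 Source inversion for the Poisson equation

Problem (2) is the first test problem of [7] without its blurring kernel. It has $S=(-\Delta_D)^{-1}$ and $s=2$. Theorems 2 and 3 give the table in Sect. 1.

For a 2-optimal set, the function $\varphi$ in Theorem 1 lies in $W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$. Up to a constant, $J-\langle\varphi,\cdot\rangle$ is the objective with target $y_{\rm d}-\Delta\varphi$. Thus every 2-optimal set solves (1) globally for a target perturbed by $O(a_1(h))$ in $L^\infty$.

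For fixed data and $n=h^{-d}$ cells, Algorithm 1 with $r=2$ takes $O(n\log^2n)$ iterations if $d=2$ and $O(n\log n)$ if $d=3$.

On a region $G$ as in Theorem 5, we have $y_{\chi_U}-y_{w^*}=-\Delta p_U$. On fine grids, every $r_0$-optimal set therefore has pointwise state error $O(h^2)$ on compact subsets of $G$. Testing the state equation with $\varphi_V$ from (3) shows that no binary control on the grid achieves a better order.

### 4.2 Singular arcs of arbitrary order

Let $d=1$, and let $Sw$ solve $y^{(s)}=w$ with zero initial values. With $Y=L^2(0,1)$ and $\Gamma=\{1\}$, Assumptions 1.1 and 1.2 and identity (17) follow by integration by parts.

On an open arc where $\theta\le w^*\le1-\theta$, we have $y_{\chi_U}-y_{w^*}=(-1)^sp_U^{(s)}$. On fine grids, every $r_0$-optimal control thus has state error $O(h^s)$ on compact subsets of the arc. This is the order of the sigma-delta schemes in [4], obtained here without knowledge of $w^*$ or of the arc.

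### 4.3 A semilinear problem

Let $d\in\{2,3\}$, let $f\in C^3(\mathbb R)$ be nondecreasing, and consider the possibly nonconvex objective

$$J(w)=\tfrac12\|y_w-y_{\rm d}\|_{L^2(\Omega)}^2,\qquad-\Delta y_w+f(y_w)=w,\quad y_w\in H_0^1(\Omega).$$

Its gradient solves $-\Delta p_w+f'(y_w)p_w=y_w-y_{\rm d}$ with zero boundary values.

**Corollary 1** *Every 2-optimal set for this objective is stationary over $\mathcal W_h$ for a target within $O(a_1(h))$ of $y_{\rm d}$ in $L^\infty$.*

*Suppose further that $h\to0$, that the sets $U_h$ are $r_0(d,2,\theta/2)$-optimal, and that $\chi_{U_h}$ converges weakly-$*$ to $w^*$ with $\theta\le w^*\le1-\theta$ on an open set $G$. Then $|y_{\chi_{U_h}}-y_{w^*}|=O(h^2)$ uniformly on compact subsets of $G$.*

*Proof* States and gradients are uniformly bounded in $H^2(\Omega)$, which embeds compactly in $C(\overline\Omega)$. The difference $\delta:=y_{w+z}-y_w$ solves $-\Delta\delta+c\delta=z$ with $0\le c\lesssim1$. By duality, $\|\delta\|_{L^2}\lesssim\|Sz\|$ for $S=(-\Delta_D)^{-1}$. Moreover,

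$$J(w+z)-J(w)-\langle p_w,z\rangle=\tfrac12\|\delta\|_{L^2}^2-\big\langle p_w,\,f(y_w+\delta)-f(y_w)-f'(y_w)\delta\big\rangle.$$

This proves Assumption 1.3. The first assertion follows from Theorem 1 with the target $y_{\rm d}-\Delta\varphi+f'(y_{\chi_U})\varphi$.

For the second, write $y,p$ for the state and gradient of $U_h$, and $y^*$ for $y_{w^*}$. Then $y\to y^*$ and $p\to p_{w^*}$ uniformly. Single flips give $p_x\le Ch^d$ on $U_h$ and $p_x\ge-Ch^d$ on its complement. Both sets meet every fixed ball in $G$ for small $h$. Hence $p_{w^*}=0$ and $y^*=y_{\rm d}$ on $G$.

Interior estimates now give $y\to y^*$ in $C^1_{\rm loc}(G)$ and $p\to0$ in $C^2_{\rm loc}(G)$. In the identity

$$\Delta^2p=\chi_{U_h}-w^*+\big[f(y^*)-f(y)+\Delta(f'(y)p)\big],$$

the bracket tends to zero in $L^\infty_{\rm loc}(G)$. Theorem 4 with $\theta/2$ gives $\nabla^2p=O(h^2)$ locally.

On a fixed ball $G_0\Subset G$, the function $p$ is therefore within $O(h^2)$ of an affine function. This affine function is at most $Ch^2$ at the cell centers in $U_h$ and at least $-Ch^2$ at the other centers. Both families become dense in $G_0$, so it is $O(h^2)$ there. Finally, $y-y^*=-\Delta p+f'(y)p=O(h^2)$. □

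## 5 Conclusions and outlook

For the source problems studied here, descent by small changes can match the order of accuracy of enumeration. For the Poisson problem in two and three dimensions, swaps attain the best possible worst-case gap, up to a squared logarithm in the plane. Where the relaxed optimum stays away from 0 and 1, a bounded number of flips attains the optimal order for every $s$. Theorem 3 shows that the global bound $O(h^{2s})$ can fail without such a condition.

The least admissible value of $r_0$ remains open, and it determines how practical Theorem 5 is. We also do not know how the results extend to locally refined meshes. Our proofs use equal cell volumes to make swaps preserve mass, and the lattice structure to cancel higher moments. An extension to the dyadic refinements of [7] would show when an adaptive method should search larger neighborhoods before it refines.
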